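# A Short Regret Analysis of DPP-UCB for Budget Limited Mobile Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform with budget $W$ must learn what price to offer its users while keeping their responses private. Han, Liu, Tang, Xiao and Luo proposed the DPP-UCB mechanism for this task and stated an $\mathcal O(\log W\log\log W)$ regret bound. We give a self-contained analysis of the same mechanism in three short lemmas, with no estimate of the stopping time and no Lambert function. As in the original, costs are i.i.d., the price set is finite, and the constants depend on the instance, including the normalized gaps between prices. With these gaps bounded away from zero, DPP-UCB earns within $\mathcal O(\log W\log\log W)$ of the benchmark fixed-price mechanism. The original statement uses a fluid benchmark and needs a correction. When the ratio of budget to users is fixed, we prove it in every case but one: the best price is accepted with probability below one and exhausts the budget and the users together in expectation. In that case the regret is $\Theta(\sqrt W)$.

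## 1 Introduction

Posted prices are a convenient way to recruit users for mobile crowdsourcing. The platform makes each arriving user an offer and learns only whether it is accepted. Low offers waste users and high offers waste money, so the platform has to learn a good price as it goes. The responses also reveal information about private costs.

Han et al. [1] address both concerns with DPP-UCB, which computes upper confidence bounds from differentially private counters. Their main result (Theorem 7 of [1]) is a regret bound of $\mathcal O(\log W\log\log W)$. It rests on ten lemmas. These include an upper and a lower estimate of the time at which the mechanism stops, and the solution of a transcendental equation by the Lambert function.

Both stopping-time estimates can be avoided. First, we compare DPP-UCB with the best fixed price on the *same* sequence of costs. The two revenues then differ only through the mistaken offers and the unspent remainder of the budget. Second, a cheap price with normalized gap $\delta$ can exist only if there are $\mathcal O(W/\delta)$ users. The number of users therefore already bounds the running time wherever such a bound is needed.

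The comparison also exposes a term missing from [1]. Regret is measured there against a fluid value, and on some instances every individually rational mechanism falls short of that value by $\Omega(\sqrt W)$. So Theorem 7 of [1] is false without a further condition. We determine that condition and prove the bound under it.

### 1.1 Our Contributions

We leave the mechanism and its parameters unchanged. Let $\Gamma$ denote the shortfall of the best fixed price from the fluid value, defined in Sec. 2.2.

1) We prove an explicit regret bound for every budget, number of users and cost distribution (Theorem 1). It allows ties between prices, and it allows prices that no user accepts.

2) When the normalized gaps are bounded away from zero, as the $\mathcal O(\cdot)$ of [1] also requires, the bound is $\Gamma+\mathcal O(\log W\log\log W)$. If the best price is also unique, there is a matching lower bound. The claim of [1] then holds exactly when $\Gamma$ itself is $\mathcal O(\log W\log\log W)$ (Theorem 2).

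3) For a fixed ratio of budget to users, we prove the claim of [1] in every case in which it is true, and find the asymptotic regret in the remaining case (Corollary 1).

No lemma of [1] is used, and we prove the tail bound for the privacy noise directly. The only concentration result we quote is Hoeffding's inequality.

Sec. 2 sets up the problem and Sec. 3 contains the proof. Sec. 4 reviews earlier work, and Sec. 5 concludes.

## 2 Problem Formulation

### 2.1 Online Model

A known number $m$ of users arrive one at a time. Their costs $c_1,\dots,c_m$ are independent draws from an unknown distribution. The platform has a budget $W$ and a set $\mathcal S$ of prices $0<s_1<\dots<s_k$.

User $t$ is offered $p_t=s_{i_t}$ and responds with $x_t=\mathbf 1\{c_t\le p_t\}$. A user who accepts is paid $p_t$ and joins the winner set $\mathcal N$. The revenue is $|\mathcal N|$. Following [1], let

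$$D_l=\mathbb P\{c_1\le s_l\},\qquad \varphi_l=\min\{mD_l,\,W/s_l\},\qquad \varphi^*=\max_l\varphi_l,$$

and define the regret as $\mathrm{Reg}=\varphi^*-\mathbb E\{|\mathcal N|\}$.

### 2.2 Benchmark and Gaps

Let $l^*$ maximize $\varphi_l$, and write $s^*=s_{l^*}$ and $D^*=D_{l^*}$. At most one maximizer has $W/s_l=\varphi^*$. *If there are several maximizers, we take the largest one with $W/s_l>\varphi^*$.*

For $j<l^*$ we have $W/s_j>\varphi^*$, so $\varphi_j=mD_j$. Define

$$\delta_j=\varphi^*/m-D_j\ge0,\qquad J=\{j<l^*: D_j<D^*\}.$$

The normalized gap $\delta_j$ is the quantity $\Delta_j/m$ of [1]. It is positive for $j\in J$. Indeed, $\delta_j=0$ makes $j$ a second maximizer, and then our choice of $l^*$ gives $mD^*=\varphi^*=mD_j$. If the maximizer is unique, $J$ contains every $j<l^*$.

Let $\mathrm{OPT}^*$ be the mechanism that offers $s^*$ for as long as it can pay. Put

$$Y=|\{t\le m:c_t\le s^*\}|,\qquad V=\min\{Y,\,W/s^*\},\qquad \Gamma=\varphi^*-\mathbb E\{V\}.$$

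The revenue of $\mathrm{OPT}^*$ is $\lfloor V\rfloor$, and $\Gamma\ge0$ by Jensen's inequality. The term $\Gamma$ has nothing to do with learning or privacy, but it can be large.

**Example 1:** Let $\mathcal S=\{1,2\}$, let costs be uniform on $\{1,2\}$, and let $m=2W$. Then $\varphi_1=W$, $\varphi_2=W/2$ and $Y\sim\mathrm{Bin}(2W,\frac12)$. Consider any mechanism that respects the budget and pays each winner at least the winner's cost. If it recruits $u$ users of cost 1 and $v$ users of cost 2, then $u\le Y$ and $u+2v\le W$. Hence $u+v\le W-\frac12(W-Y)^+$. By the central limit theorem, its regret is $\Omega(\sqrt W)$.

## 3 The Mechanism and Its Analysis

### 3.1 The Hybrid Mechanism

Each price has its own private counter, the hybrid mechanism of Chan, Shi and Song [2], with parameter $\epsilon\in(0,1]$. Let $a=\lfloor\log_2n\rfloor$, and let $w(n)$ be the number of ones in the binary expansion of $n$. After $n$ inputs, counter $j$ reports their sum plus a noise $\gamma_{j,n}$. By construction, this noise is a sum of independent centered Laplace variables:

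- $a+1$ variables of scale $2/\epsilon$, one for each power of two reached;
- $w(n)-1$ variables of scale at most $2(a+1)/\epsilon$, from the current binary tree.

Let $A_{j,n}$ count the acceptances among the first $n$ offers of $s_j$. For offers that are never made, we supply independent $\mathrm{Bernoulli}(D_j)$ responses. Each price is chosen before an independent cost is drawn, so $A_{j,n}\sim\mathrm{Bin}(n,D_j)$.

The confidence radius of [1] is $r(n,t)=\sigma(n,t)+\mathcal H(n,t)$, where

$$\sigma(n,t)=\sqrt{\frac{5\ln t}{2n}},\qquad \mathcal H(n,t)=\frac{\sqrt8\,\ln(4t^4)\,(1+\ln n)}{\epsilon n}.$$

Call a time $t\ge1$ *bad for $j$* if $|(A_{j,n}+\gamma_{j,n})/n-D_j|\ge r(n,t)$ for some $1\le n\le t$.

**Lemma 1.** *For each $j$, the expected number of bad times is at most 20.*

*Proof:* Hoeffding's inequality [3] states that $\mathbb P\{|A_{j,n}/n-D_j|\ge z\}\le2e^{-2nz^2}$. At $z=\sigma(n,t)$ this bound is $2t^{-5}$.

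For the noise, take $\lambda=\epsilon/(\sqrt8(a+1))$. A Laplace variable of scale $b$ has moment generating function $(1-\lambda^2b^2)^{-1}$ at $\lambda$. Each tree variable thus contributes a factor of at most 2. The other variables together contribute $(1-\frac1{2(a+1)^2})^{-(a+1)}\le2$, by Bernoulli's inequality. Hence $\mathbb E\{e^{\lambda\gamma_{j,n}}\}\le2^{w(n)}$.

Since $1+\ln n\ge(a+1)\ln2$, we have $\lambda n\mathcal H(n,t)\ge\ln2\cdot\ln(4t^4)$. Markov's inequality and symmetry give

$$\mathbb P\{|\gamma_{j,n}|\ge n\mathcal H(n,t)\}\le2\cdot2^{w(n)}(4t^4)^{-\ln2}.$$

The identity $\sum_{0\le n<2^d}2^{w(n)}=3^d$ yields $\sum_{n\le t}2^{w(n)}\le3t^{\log_23}$. Also $4\ln2-\log_23>7/6$ and $6\cdot4^{-\ln2}<2.3$. By a union bound over $n$, time $t$ is bad with probability at most $2t^{-4}+2.3\,t^{-7/6}$. The sum over $t$ is at most $2\cdot\frac43+2.3\cdot7<20$. □

### 3.2 The DPP-UCB Algorithm

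Let $n_{j,t}$ be the number of offers of $s_j$ in rounds $1,\dots,t$. With $n=n_{j,t}$, the index of price $j$ is

$$\widetilde\varphi_{j,t}=\min\Big\{m\Big(\frac{A_{j,n}+\gamma_{j,n}}n+r(n,t)\Big),\ \frac W{s_j}\Big\}.$$

**Algorithm 1 (DPP-UCB [1]).** For $t=1,\dots,m$:

1. If $t\le k$, set $i_t=t$. Otherwise choose any $i_t$ maximizing $\widetilde\varphi_{j,t-1}$.
2. If $s_{i_t}$ exceeds the remaining budget, stop.
3. Offer $s_{i_t}$, pay it if accepted, and feed $x_t$ to counter $i_t$.

We write $T\le m$ for the number of offers made.

### 3.3 Performance Analysis on the Revenue

We first count the mistaken offers, using the optimism argument of Auer et al. [4]. Let $L=\ln(4m^4)$. For $j\in J$ put

$$Q_j=\frac{8\sqrt8\,L}{\epsilon\delta_j},\qquad N_j=\max\Big\{\frac{10L}{\delta_j^2},\ Q_j\ln Q_j\Big\},$$

and for $j>l^*$ put $N_j=0$.

**Lemma 2.** *If $j\in J$ or $j>l^*$, then $\mathbb E\{n_{j,T}\}\le41+N_j$.*

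*Proof:* Suppose that $s_j$ is offered in round $t+1>k$, and that $t$ is bad for neither $j$ nor $l^*$. The first entry of the minimum defining $\widetilde\varphi_{l^*,t}$ then exceeds $mD^*\ge\varphi^*$. Therefore

$$\widetilde\varphi_{j,t}\ge\widetilde\varphi_{l^*,t}\ge\varphi^*.\tag{1}$$

**Case 1:** $j>l^*$. By (1), $W/s^*>W/s_j\ge\varphi^*$. The second inequality in (1) is therefore strict, which gives $W/s_j>\varphi^*$. As $mD_j\ge mD^*\ge\varphi^*$, the index $j$ is a maximizer with $W/s_j>\varphi^*$. This contradicts the choice of $l^*$, so the case cannot occur.

**Case 2:** $j\in J$. Write $n=n_{j,t}$. By (1), $D_j+2r(n,t)>\varphi^*/m$, so $\sigma(n,t)$ or $\mathcal H(n,t)$ exceeds $\delta_j/4$. As $t\le m$, the first possibility gives $n<10L/\delta_j^2$. The second, together with $1+\ln z\le z$ at $z=n/Q_j$, gives

$$2n<Q_j(1+\ln n)\le Q_j\ln Q_j+n.$$

Either way $n<N_j$. Each offer of $s_j$ increases $n$, so there are at most $N_j$ such rounds.

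Every other offer of $s_j$ is the initial one or follows a time that is bad for $j$ or $l^*$. By Lemma 1, the expected number of these is at most $1+20+20$. □

Next we convert mistakes into lost revenue. Charge round $t$ the amount

$$\ell_t=\mathbf 1\{p_t<c_t\le s^*\}+x_t\,(p_t/s^*-1)^+.$$

The first term is a user lost by underpaying. The second is the overpayment, measured in units of $s^*$.

**Lemma 3.** *For every realization of the costs and the noise,*

$$-\sum_{j\ne l^*}n_{j,T}\ \le\ V-|\mathcal N|\ \le\ \frac{s_k}{s^*}+\sum_{t\le T}\ell_t.$$

*Proof:* At most $Y$ winners, and at most $W/s^*$ winners, are paid exactly $s^*$. Every other winner received a different offer. This gives the left inequality.

If $T=m$, each user counted by $Y$ either wins or is lost by underpaying, so $Y\le|\mathcal N|+\sum_{t\le T}\ell_t$. If $T<m$, less than $s_k$ of the budget remains, so

$$W-s_k<\sum_{t\le T}p_tx_t\le s^*\Big(|\mathcal N|+\sum_{t\le T}\ell_t\Big).$$

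Since $V=\min\{Y,W/s^*\}$, the right inequality holds in both cases. □

The regret bound follows by taking expectations.

**Theorem 1.** *For every $W$, $m$, $\mathcal S$, $\epsilon\in(0,1]$ and cost distribution, DPP-UCB satisfies*

$$\mathrm{Reg}\le\Gamma+\frac{s_k}{s^*}+\sum_{j\in J}(D^*-D_j)(41+N_j)+41\sum_{j>l^*}D_j\Big(\frac{s_j}{s^*}-1\Big).\tag{2}$$

*If the maximizer of $\varphi_l$ is unique, then also $\mathrm{Reg}\ge\Gamma-\sum_{j\ne l^*}(41+N_j)$.*

*Proof:* By definition, $\mathrm{Reg}-\Gamma=\mathbb E\{V-|\mathcal N|\}$. The event $\{t\le T,\ i_t=j\}$ is independent of $c_t$. Given this event, $\ell_t$ has mean $D^*-D_j$ if $j\le l^*$, and mean $D_j(s_j/s^*-1)$ if $j>l^*$. The mean is zero unless $j\in J$ or $j>l^*$. Take expectations in Lemma 3 and apply Lemma 2. □

It remains to express the bound in terms of $W$. Let

$$\eta=\Big|D^*-\frac W{ms^*}\Big|.$$

Thus $\eta=0$ when the price $s^*$ exhausts the users and the budget together in expectation. The next theorem is the corrected form of Theorem 7 of [1].

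**Theorem 2.** *Fix $\mathcal S$, $\epsilon$, the cost distribution and $\delta>0$. Let $W\to\infty$, with $m$ varying arbitrarily subject to $\delta_j\ge\delta$ for all $j\in J$. Then:*

(a) *The expected revenue of DPP-UCB is at least that of $\mathrm{OPT}^*$ minus $\mathcal O(\log W\log\log W)$.*

(b) *If $\eta>0$, then $\mathrm{Reg}\le\frac1{16\eta}+\mathcal O(\log W\log\log W)$. In particular, $\mathrm{Reg}\le\mathcal O(\log W\log\log W)$ when $\eta$ is bounded away from zero.*

(c) *If the maximizer is unique, then $|\mathrm{Reg}-\Gamma|=\mathcal O(\log W\log\log W)$.*

*Proof:* For $j\in J$ we have $m\delta\le m\delta_j\le\varphi^*\le W/s_1$. Hence $L=\mathcal O(\log W)$ and $N_j=\mathcal O(\log W\log\log W)$. If $J$ is empty, no term involving $L$ appears. Parts (a) and (c) now follow from Theorem 1.

For (b), use $\min\{u,v\}=\frac12(u+v-|u-v|)$, the Cauchy–Schwarz inequality and $\mathrm{Var}(Y)\le m/4$:

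$$2\Gamma=\mathbb E\{|Y-W/s^*|\}-m\eta\le\sqrt{m/4+m^2\eta^2}-m\eta\le\frac1{8\eta}.\tag{3}$$

Substituting into (2) proves (b). □

When $W/m$ is fixed, as in the synthetic experiments of [1], no gap assumption is needed.

**Corollary 1.** *Fix $\mathcal S$, $\epsilon$, the cost distribution and the ratio $W/m>0$, and let $W\to\infty$. Then $\mathrm{Reg}\le\mathcal O(\log W\log\log W)$, unless $W/m=s^*D^*$ and $D^*<1$. In that case*

$$\mathrm{Reg}\sim\sqrt{mD^*(1-D^*)/(2\pi)}=\Theta(\sqrt W).$$

*Proof:* The quantities $l^*$, $\eta$ and $\delta_j$ depend on $W$ and $m$ only through their ratio, so Theorem 2 applies. If $\eta>0$, use part (b).

If $\eta=0$, then $W/s^*=\varphi^*$, so the maximizer is unique by our choice of $l^*$. Part (c) applies, and the equality in (3) gives $\Gamma=\frac12\mathbb E\{|Y-mD^*|\}$. This is zero if $D^*=1$. Otherwise $0<D^*<1$, and the central limit theorem gives the stated asymptotics. The absolute first moments converge because the normalized second moments are bounded. □

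**Remark:** Inequality (2) recovers the form of the explicit bound (10) in [1]. The cheap prices have the same weights $D^*-D_j$, and the weights of the expensive prices are no larger. The threshold there is $2\lceil\zeta(j,\beta)\rceil$, where $\beta=\lceil2W/(s_1D_1)\rceil$, and it has the same dependence on $\delta_j$ and $\epsilon$ as $N_j$. Our numerical additive constants are larger, while the term $2s_k^2/(s_1D_1)^2$ and the requirement $D_1>0$ disappear.

The term $\Gamma$ is lost in Lemma 10 of [1]. For the single price 1, with the costs and $m$ of Example 1, that lemma asserts $\mathbb E\{T\}>m-4$. In fact $\mathbb E\{T\}=2\mathbb E\{|\mathcal N|\}=m-\Theta(\sqrt W)$.

We have read the logarithms in $\mathcal H$ as natural, as Lemma 4 of [1] does. If they are read in base 2, Lemma 1 still holds, and the rest of the proof holds with $Q_j$ multiplied by $(\ln2)^{-2}$.

## 4 Related Work

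The closest work is [1], which supplies the mechanism, the rate, and the separate treatment of cheap and expensive prices. We know of no other proof of its regret theorem. The capped index goes back to CappedUCB of Babaioff et al. [5] and, for procurement, to BP-UCB of Singla and Krause [6]. The counting in Lemma 2 is the standard argument of [4], with a tangent-line bound on the logarithm in place of the Lambert function.

Lemma 3 has two precedents. Slivkins [7] couples a budgeted UCB algorithm with its benchmark in an ad allocation model. Sankararaman and Slivkins [8] charge each suboptimal pull against both time and budget, and then compare with a fixed arm. They analyze a different, non-private algorithm through the sensitivity of a linear program, and they assume that no mixture of arms beats the best arm. Lemma 3 is a pathwise version of this accounting for posted prices and needs no such assumption.

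The gap between fluid and achievable revenue is also familiar. It is estimated for fixed prices in [5, Claim 3.2]. Nondegeneracy conditions appear in the logarithmic bounds of Flajolet and Jaillet [9] and in the sharper bound of [8]. Inequality (3) is the mean–variance bound of Scarf [10]. What we add is that this gap is missing from [1] and that, with a unique best price and gaps bounded away from zero, it is the only obstruction to the claimed rate.

The private counter is due to Chan et al. [2]. Tossou and Dimitrakakis [11] introduced the radius $\mathcal H$ and the Lambert-function step adopted in [1]. Hu et al. [12, Appendix E.1] report problems in the regret proof of [11], so we derived Lemma 1 from the construction of the counter. Han et al. [13] later studied private budgeted bandits under matroid constraints, with a different algorithm.

## 5 Conclusion and Discussions

The regret of DPP-UCB can be analyzed with one tail bound, one count of mistaken offers, and one deterministic comparison of revenues. With gaps bounded away from zero, this gives the $\mathcal O(\log W\log\log W)$ rate against the fixed-price mechanism $\mathrm{OPT}^*$. Against the fluid benchmark of [1], the term $\Gamma$ must be added, and Example 1 shows that no individually rational mechanism can avoid such a term in general.

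We have treated a fixed, known number of users, as Theorem 7 of [1] does, and have not revisited the privacy or offline results of that paper. Lemma 3 uses nothing about how prices are chosen, so it also applies to other posted-price mechanisms with the same stopping rule.

## References

[1] K. Han, H. Liu, S. Tang, M. Xiao, and J. Luo, "Differentially private mechanisms for budget limited mobile crowdsourcing," *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2018.2848265. Numbering refers to the accepted version.

[2] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Transactions on Information and System Security*, vol. 14, no. 3, article 26, 2011.

[3] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

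[5] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins, "Dynamic pricing with limited supply," *ACM Transactions on Economics and Computation*, vol. 3, no. 1, 2015. Numbering refers to arXiv:1108.4142.

[6] A. Singla and A. Krause, "Truthful incentives in crowdsourcing tasks using regret minimization mechanisms," in *WWW*, 2013, pp. 1167–1178.

[7] A. Slivkins, "Dynamic ad allocation: Bandits with budgets," arXiv:1306.0155, 2013.

[8] K. A. Sankararaman and A. Slivkins, "Bandits with knapsacks beyond the worst case," arXiv:2002.00253, 2021.

[9] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800, 2015.

[10] H. Scarf, "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

[11] A. C. Y. Tossou and C. Dimitrakakis, "Algorithms for differentially private multi-armed bandits," in *AAAI*, 2016, pp. 2087–2093.

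[12] B. Hu et al., "Near-optimal algorithms for differentially private online learning in a stochastic environment," arXiv:2102.07929.

[13] K. Han, Y. He, A. X. Liu, S. Tang, and H. Huang, "Differentially private and budget-limited bandit learning over matroids," *INFORMS Journal on Computing*, DOI 10.1287/ijoc.2019.0903.
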